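\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newenvironment{Proof}{\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\p}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\whp}{\textit{whp}}
\newcommand{\M}[1]{${\cal F}_{\mathit{#1}}$}
\newcommand{\Aest}{$A_{\mathit{est}}$}
\newcommand{\Acnt}{$A_{\mathit{cnt}}$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Estimating Reliability of Workers:\\
A Short Proof with a Corrected Termination Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized network supercomputing, $n$ crash-prone processors may need to
learn how likely each of them is to return a correct result. Davtyan, Konwar and
Shvartsman gave a gossip algorithm that computes $(\eps,\delta)$-approximations
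of these probabilities, and stated time, work and message bounds for three
models of crashes. We give one short argument that covers all three models. As
in their analysis, the adversary is oblivious, the probabilities are at least a
positive constant, and the sampling threshold is logarithmic in $n$.

The statement needs a correction. We show that, with the published termination
rule, the bounds claimed for a linear number of survivors do not hold with high
probability. When that rule is replaced by a message counter from the authors'
earlier work with Russell, we prove the approximation guarantee and all the
claimed upper bounds. For any number $s\ge1$ of survivors, with high probability,
the time is $O((n/s)\log n)$ and the work and message complexities are
$O(n\log n)$. The same argument gives the claimed upper bounds for the published
rule, with multicasts to distinct destinations, unless its first leader crashes.
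\end{abstract}

\section{Introduction}

A computation that is spread over many volunteer machines has to cope with workers
that crash and workers that return wrong answers. If there is no trusted master,
the workers must assess one another. Davtyan, Konwar and Shvartsman~\cite{DKS}
proposed algorithm \Aest{} for this purpose. Processors give test tasks to random
peers and gossip the outcomes. Those that have seen enough outcomes become
``enlightened'' and spread their records by multicasts of doubling size until a
termination rule stops them.

The main result of~\cite{DKS}, stated there as Theorems 2--4, is that every
surviving processor obtains an $(\eps,\delta)$-approximation of the probability
$p_j$ that $j$ answers correctly, for every survivor $j$. The following costs are
claimed with high probability (\whp), where $s$ is the number of survivors.
\begin{center}
\begin{tabular}{l|lll}
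Model & Time & Work & Messages\\ \hline
\M{\ell f}: $s\ge hn$ & $\Theta(\log n)$ & $\Theta(n\log n)$ & $\Theta(n\log^2n)$\\
\M{fp}: $s=\Omega(n^a)$ & $O(n^{1-a}\log n\log\log n)$ & $O(n\log n\log\log n)$ & $O(n\log^2n)$\\
\M{pl}: $s=\Omega(\log^cn)$ & $O(n)$ & $O(n^{1+a})$ & $O(n^{1+a})$
\end{tabular}
\end{center}
Here $h,a\in(0,1)$ and $c\ge1$ are constants, with $a$ arbitrary in the last row.
We treat the entry $\Theta(n\log^2n)$ as an upper bound.

\p{Contributions.}
We assume throughout an oblivious adversary, probabilities $p_j$ bounded below by
a positive constant, and a sampling threshold that is a large enough multiple of
$\log n$.

\p{1.}
We base the analysis on one invariant: \whp{}, until some processor halts, every
live processor knows all but $O(\log n)$ of the tests made so far of each
processor. Its proof is a single moment calculation run backwards in time, where
crashes become arrivals and do no harm. The estimator is insensitive to
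$O(\log n)$ missing samples, so the invariant gives both the accuracy of the
estimates and the time to enlightenment. This part applies to \Aest{} unchanged.

\p{2.}
We prove the main result for algorithm \Acnt{}, which is \Aest{} with the
termination rule of~\cite{DKRS} (Theorem~\ref{thm:main}). For every $s\ge1$ the
time is $O((n/s)\log n)$, and the work and message complexities are $O(n\log n)$,
\whp{}. This meets or improves each entry of the table.

\p{3.}
We show that some change is necessary. The first row of the table is false for
\Aest{} itself, with priorities compared as in the analysis of~\cite{DKS}
(Theorem~\ref{thm:false}; Observation~\ref{obs} treats the literal pseudocode).
The proof of Lemma~4 in~\cite{DKS} assumes that the enlightened processor of
highest priority, the \emph{leader}, does not crash. If the first leader does not
crash, and multicasts go to distinct destinations, our argument gives all the
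upper bounds of the table for \Aest{} too (Theorem~\ref{thm:orig}).

\p{Prior/Related Work.}
The analysis in~\cite{DKS} uses the Stopping Rule Theorem of Dagum et
al.~\cite{DKLR} and a rumor-spreading bound of Fraigniaud and
Giakkoupis~\cite{FG}. It treats the three models in turn and divides executions
into epochs according to the number of live processors. For \M{fp} and \M{pl} it
sketches four lemmas by reference to Davtyan, Konwar, Russell and
Shvartsman~\cite{DKRS}, who follow a rumor through several phases of growth. We
need none of these results, and no epochs or phases. Our only imported tools are
the Chernoff and Markov inequalities. Reliability estimation is applied to
cooperative task execution in~\cite{SSS}. We know of no later simplification of
the analysis.

The counting rule is due to~\cite{DKRS}, and our treatment of it builds on the
idea of their Lemmas 2 and~3. Reversing time is a standard device in rumor
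spreading; see Doerr et al.~\cite{DFS} and Censor-Hillel et al.~\cite{CHKM}. The
reciprocal of the size of a growing set was used as a potential for gossip by
Mosk-Aoyama and Shah~\cite{MS}. Here these two devices are combined to count all
the records that a processor misses, under an arbitrary crash schedule.

\p{Document structure.}
Sections~\ref{model} and~\ref{algorithm} give the model and the algorithms.
Section~\ref{estimation} treats the estimator. Section~\ref{analysis} proves the
invariant and the main theorem, and then examines the published termination rule.
Section~\ref{conclusion} concludes.

\section{Model of Computation and Definitions}\label{model}

\p{System model.}
The processors $P=[n]$ run in synchronous steps and exchange reliable
point-to-point messages. Each has test tasks whose correct results it knows.
Logarithms are to base 2, $K=\lceil\log n\rceil$, and $n$ is sufficiently large.

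\p{Models of adversity.}
Before the execution, the adversary assigns to each processor $j$ a probability
$p_j\ge p$, where $p>0$ is a constant unknown to the algorithm. Each result
computed by $j$ is correct with probability $p_j$, independently. The adversary
also fixes in advance a set $F$ of processors and the moments at which they crash.
A crash may cut short the sequence of sends in a multicast, in which case the
messages already sent are delivered. A processor is \emph{live} until it crashes.
We put $s=|P-F|$ and assume $s\ge1$. The models \M{\ell f}, \M{fp} and \M{pl}
restrict $s$ as in the table.

\p{Measures of efficiency.}
Time is the largest number of steps taken by a processor, work is the total number
of steps, and message complexity is the number of point-to-point messages. As
in~\cite{DKS}, \whp{} means with probability $1-O(n^{-\alpha})$ for some constant
$\alpha>0$.

\p{Accuracy.}
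Fix constants $\eps\in(0,1)$ and $\delta>0$. An array of estimates
$(\tilde p_j)_{j\in P}$ is \emph{accurate} if, for every $j$, either
$(1-\eps)p_j\le\tilde p_j\le(1+\eps)p_j$, or $j\in F$ and $\tilde p_j=-1$. We
shall show that all outputs are accurate simultaneously with probability
$1-O(1/n)>1-\delta$. In particular, each estimate for a survivor is an
$(\eps,\delta)$-approximation. Hidden constants may depend on $\eps$ and $p$.

\section{Algorithm Description}\label{algorithm}

\p{Local knowledge and state variables.}
Processor $i$ keeps, for each $j$, a set $R_i[j]$ of records of tests of $j$. It
also keeps a \emph{level} $\ell$, initially 0, and a flag saying whether it is
\emph{enlightened}. The algorithm uses a threshold $\Gamma$ with
\begin{equation}\label{eq:gamma}
\Gamma\ge128K/\eps^2,\qquad \Gamma=O(\log n).
\end{equation}
This is the threshold $\Gamma_1$ of~\cite{DKS}. The analysis there sets its
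confidence parameter to an inverse power of $n$, and a large enough constant
exponent gives~\eqref{eq:gamma}. An array $R$ is \emph{sufficient} if each $R[j]$
contains at least $\Gamma$ records of value 1, or a record of value $-1$.

\p{Control flow.}
Round $r=1,2,\dots$ takes a constant number of steps. At processor $i$ it has three
stages.
\begin{itemize}
\item {\sc Query.} Send a test task to a uniformly random $j\in P$. Perform the
tasks received, or a random $K$ of them if more arrive.
\item {\sc Response.} Return the results. Add $\langle v,i,r\rangle$ to $R_i[j]$,
where the value $v$ is $1$, $0$ or $-1$ according as the answer of $j$ is correct,
wrong or absent. If $R_i$ is sufficient, become enlightened.
\item {\sc Gossip.} If not enlightened, send $R_i$ in a {\sf share} message to a
uniformly random processor. If enlightened, send $R_i$ in {\sf profess} messages
to $d_\ell=\lceil2^{\ell-1}K\rceil$ uniformly random processors and increase
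$\ell$ by one. Merge all received records into $R_i$, and become enlightened if a
{\sf profess} message arrived. Finally, apply the termination rule.
\end{itemize}
Note that $1\le d_0\le K$ and $d_{\ell+1}\le2d_\ell$. Adding records preserves
sufficiency, so an enlightened processor has a sufficient array at the end of each
round.

\p{Estimation() subroutine.}
If $R_i[j]$ contains a value $-1$, output $\tilde p_j=-1$. Otherwise sort $R_i[j]$
by round, breaking ties by the tester's id. Output $\tilde p_j=\Gamma/N$, where
the first $N$ values sum to less than $\Gamma$ and the first $N+1$ values sum to
at least $\Gamma$.

\p{Termination.}
The two algorithms differ only here.
\begin{itemize}
\item \emph{Counting rule, algorithm \Acnt{}.} Destinations of {\sf profess}
messages are drawn with replacement, one message per draw. A processor calls
Estimation() at the end of the round in which it becomes enlightened. It halts
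once it has received $6K$ {\sf profess} messages in total.
\item \emph{Priority rule, algorithm \Aest{}.} The priority of a professing
processor is the pair (level used in this round, id), ordered lexicographically.
The \emph{leader} of a round is the professing processor of highest priority. A
processor resets its level to 0 on receiving a {\sf profess} message of higher
priority. It calls Estimation() and halts on receiving one sent at level at least
$K$.
\end{itemize}

\section{Estimation of Processor Reliability}\label{estimation}

We use the Chernoff bound in the following form; see \cite[Theorem 2.1]{JLR}.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
If $X$ is binomial with mean $\mu$ and $x>0$, then
$\Pr[|X-\mu|\ge x]\le2\exp(-x^2/(2\mu+x))$.
\end{lemma}

Which records reach a processor can depend on the outcomes of the tests. We
therefore allow the missing samples to be chosen arbitrarily. Put $m=20K$.

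\begin{lemma}\label{lem:est}
Let $Z_1,Z_2,\dots$ be independent $0/1$ variables of mean $p_j$. With probability
$1-O(n^{-2})$, the following hold for every list obtained from a prefix of this
sequence by deleting at most $m$ entries.
\begin{itemize}
\item[(a)] If the prefix has length at least $2\Gamma/p_j$, the list has at least
$\Gamma$ ones.
\item[(b)] If the list has at least $\Gamma$ ones, the estimate $\Gamma/N$
computed from it lies in $[(1-\eps)p_j,(1+\eps)p_j]$.
\end{itemize}
\end{lemma}

\begin{Proof}
Let $S(k)=Z_1+\dots+Z_k$ and $k_\pm=\lceil(1\pm\eps/2)\Gamma/p_j\rceil$. The mean of
$S(k_\pm)$ is within 1 of $(1\pm\eps/2)\Gamma$. By Lemma~\ref{lem:chernoff}, each
of these two sums is less than $\eps\Gamma/4$ away from its mean, except with
probability $2e^{-\eps^2\Gamma/64}\le2n^{-2}$. As $m+1\le\eps\Gamma/4$, we then have
\[
S(k_-)<\Gamma-m\qquad\text{and}\qquad S(k_+)>\Gamma+m.
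\]
This gives (a), since $k_+\le2\Gamma/p_j$. For (b), the sum of the first $k$
entries of the list differs from $S(k)$ by at most $m$. Hence $S(N)<\Gamma+m$ and
$S(N+1)\ge\Gamma-m$, which forces $k_-\le N<k_+$. Thus $\Gamma/N$ lies between
$p_j/(1+\eps/2)\ge(1-\eps)p_j$ and $p_j/(1-\eps/2)\le(1+\eps)p_j$.
\end{Proof}

\section{Complexity Analysis}\label{analysis}

The next two lemmas hold for both algorithms. Let $L_r$ be the set of processors
that are live at the end of round $r$, and let $n_r=|L_r|$. The sets
$L_1\supseteq L_2\supseteq\cdots$ are fixed by the adversary. A \emph{test} is a
pair $(i,r)$ such that the crash schedule lets $i$ send its query in round $r$.

We draw three mutually independent families of random variables in advance.
\begin{itemize}
\item Each test has a uniform target in $P$. A test with target $j$ is a
\emph{test of $j$}.
\item Each $j$ has a sequence of independent $0/1$ \emph{outcomes} of mean $p_j$.
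They are assigned to the tests of $j$ in order of round and tester, and say
whether the answer, if one is given, is correct.
\item Each pair $(i,r)$ has a uniform $g(i,r)\in P$. It is the destination of the
first gossip message of $i$ in round $r$, whether that is a {\sf share} or a
{\sf profess} message.
\end{itemize}

\begin{lemma}\label{lem:gossip}
With probability $1-O(1/n)$ the following holds for all $t\le n^2$, $q\in L_t$ and
$j\in P$. If no processor halts before round $t$, then at the end of round $t$ the
set $R_q[j]$ has records of all but at most $m$ of the tests of $j$ in rounds
$1,\dots,t$.
\end{lemma}

\begin{Proof}
Fix $t$, $q$ and $j$. Going backwards in time, define
\[
B_{t+1}=\{q\},\qquad
B_r=B_{r+1}\cup\{i\in L_r: g(i,r)\in B_{r+1}\}\quad(r=t,\dots,1).
\]
Then $B_r\subseteq L_r$, because the sets $L_r$ grow as $r$ decreases. If nobody
halts before round $t$, backward induction shows that whatever a member of $B_r$
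knows at the start of the gossip stage of round $r$ reaches $q$ by the end of
round $t$. So it suffices to bound the number $X$ of tests $(i,r)$ of $j$ with
$r\le t$ and $i\notin B_r$.

Write $b_r=|B_r|$ and $x_r=n_r-b_{r+1}$, and condition on the values of $g$ in
rounds after $r$. Let $Y\le b_{r+1}$ count the members of $B_{r+1}$ that equal
$g(i,r)$ for some $i\in L_r-B_{r+1}$. There are $x_r\le n$ such processors $i$, so
each member is counted with probability $1-(1-1/n)^{x_r}\ge x_r/(2n)$. Also
$b_r\ge b_{r+1}+Y$. Since $1/(1+y)\le1-y/2$ on $[0,1]$, the conditional
expectations satisfy
\[
\E\Big[\frac{b_{r+1}}{b_r}\Big]\le1-\frac{\E[Y]}{2b_{r+1}}
\le1-\frac{x_r}{4n}\le e^{-x_r/(4n)}.
\]
The conditioning determines $x_r$, so the product of the factors
$(b_{r+1}/b_r)\,e^{x_r/(4n)}$ over $r=t,\dots,1$ has expectation at most 1. The
ratios telescope to $1/b_1\ge1/n$. With $D=x_1+\dots+x_t$ we obtain
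\begin{equation}\label{eq:moment}
\E\big[e^{D/(4n)}\big]\le n.
\end{equation}

At most $D+n$ tests $(i,r)$ with $r\le t$ have $i\notin B_r$: at most $x_r$ in
round $r$ have $i\in L_r$, and at most $n$ in all are made by a processor in the
round of its crash. Given $g$, each of them has target $j$ independently with
probability $1/n$. Hence
\[
\E\big[(5/4)^X\big]\le\E\Big[\Big(1+\frac1{4n}\Big)^{D+n}\Big]\le e^{1/4}n\le2n.
\]
As $(5/4)^{20}>2^6$, Markov's inequality gives $\Pr[X>20K]\le2n^{-5}$. A union
bound over the at most $n^4$ triples $(t,q,j)$ completes the proof.
\end{Proof}

Let $\tau$ be the first round with $n_1+\dots+n_\tau\ge4n\Gamma/p$. Since
$s\le n_r\le n$,
\begin{equation}\label{eq:tau}
\tau=O((n/s)\log n)\qquad\text{and}\qquad n_1+\dots+n_\tau=O(n\log n).
\end{equation}
In particular, the restriction $t\le n^2$ allows all rounds up to $\tau+O(\log n)$.

\begin{lemma}\label{lem:common}
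With probability $1-O(1/n)$ the following hold at the end of every round
$t\le n^2$ before which no processor halts, for every $q\in L_t$.
\begin{itemize}
\item[(a)] If $t\ge\tau$, then $R_q$ is sufficient.
\item[(b)] If $R_q$ is sufficient, then Estimation() applied to $R_q$ is accurate.
\end{itemize}
\end{lemma}

\begin{Proof}
The number of tests of $j$ up to round $\tau$ is binomial with mean at least
$4\Gamma/p$. By Lemma~\ref{lem:chernoff} it is at least $2\Gamma/p$, except with
probability $O(n^{-2})$. A given processor receives more than $K$ queries in a
given round with probability at most $\binom nKn^{-K}\le1/K!=n^{-\omega(1)}$. So
with probability $1-O(1/n)$, every $j$ has at least $2\Gamma/p$ tests by round
$\tau$, no processor discards a query in the first $n^2$ rounds, and the
conclusions of Lemma~\ref{lem:gossip} and of Lemma~\ref{lem:est} for every $j$ hold.

The outcomes of the tests recorded in $R_q[j]$, in sorted order, then form a list
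to which Lemma~\ref{lem:est} applies. The value of each record is its outcome or
$-1$, and it is $-1$ only if $j$ has crashed. Both claims now follow from the
corresponding parts of Lemma~\ref{lem:est}.
\end{Proof}

\subsection{Analysis of Algorithm \Acnt{} for All Failure Models}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:gamma}, and fix any oblivious adversary with all $p_j\ge p$ and
with $s\ge1$ survivors. With probability $1-O(1/n)$, every survivor in algorithm
\Acnt{} halts with accurate estimates, the time is $O((n/s)\log n)$, and the work
and message complexities are $O(n\log n)$.

In particular, the time is $\Theta(\log n)$ in \M{\ell f}, $O(n^{1-a}\log n)$ in
\M{fp}, and $O(n/\log^{c-1}n)$ in \M{pl}. In \M{\ell f} the work and message
complexities are $\Theta(n\log n)$.
\end{theorem}

\begin{Proof}
List the destinations of all {\sf profess} messages by round, sender and order of
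sending, and extend the list by dummy draws. Its entries are independent and
uniform. With probability $1-O(1/n)$, every processor occurs
\begin{itemize}
\item[(i)] at least once, but fewer than $6K$ times, among the first $2nK$ entries;
\item[(ii)] at least $6K$ times among the first $16nK$ entries.
\end{itemize}
Indeed, a given processor is absent from the first $2nK$ entries with probability
at most $e^{-2K}$, and by Lemma~\ref{lem:chernoff} it violates each of the other
two conditions with probability at most $2e^{-2K}$. Assume (i), (ii) and the
conclusion of Lemma~\ref{lem:common}.

\emph{Accuracy.} By (i), every live processor is enlightened by the end of the
first round in which anyone halts. If nobody halts before round $\tau$, all live
processors have sufficient arrays at its end. In either case, every processor that
reaches the gossip stage of round $\tau+1$ is enlightened. Thus Estimation() is
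called only in rounds $t\le\tau+1$ before which nobody has halted, and
Lemma~\ref{lem:common}(b) applies.

\emph{Time and work.} By (ii), all live processors have halted by the end of the
round in which the number of {\sf profess} messages reaches $16nK$. A processor
that executes all of round $\tau+K+6$ sends at least $d_{K+5}\ge16nK$ of them by
itself. So the execution lasts at most $\tau+K+6$ rounds. The number of rounds
begun, summed over all processors, is at most $n_1+\dots+n_\tau+n(K+7)$. Both
bounds now follow from~\eqref{eq:tau}.

\emph{Messages.} Each round begun by a processor accounts for at most one query,
one response to it, and one {\sf share} message. Fewer than $16nK$ {\sf profess}
messages are sent before the last round. In the last round, each professing
processor either is at level 0 or sends at most twice as many as in the previous
round. This adds at most $nK+32nK$ messages, so the total is $O(n\log n)$.

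Finally, an accurate output uses at least $\Gamma$ tests of each survivor, and a
round has at most $n$ tests. So work and messages are at least $s\Gamma$, and time
is at least $s\Gamma/n$. This gives the lower bounds in \M{\ell f}.
\end{Proof}

\subsection{Analysis of Algorithm \Aest{}}

The proof of the main theorem is complete. We now show what remains true under the
priority rule, and why the rule had to be replaced. The \emph{first leader} is the
leader of the first round in which anyone professes.

\begin{theorem}\label{thm:orig}
Under the assumptions of Theorem~\ref{thm:main}, let each multicast of \Aest{} go
to $\min(d_\ell,n)$ distinct random processors. With probability $1-O(1/n)$, either
the first leader crashes, or every survivor halts with accurate estimates in time
$O((n/s)\log n)$, with work $O(n\log n)$ and $O(n\log^2n)$ messages.
\end{theorem}

\begin{Proof}
By Lemma~\ref{lem:common}(a), professing starts in a round $t_0\le\tau+1$. If the
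first leader does not crash, it remains the leader, and in round $t_0+K$ it sends a
message of level $K$ to all of $P$. Everyone halts in that round and nobody halts
earlier. Lemma~\ref{lem:common}(b) gives accuracy. As before, \eqref{eq:tau} bounds
the time, the work, and the messages other than {\sf profess} messages.

In each of the $K+1$ rounds from $t_0$ on, order the professing processors by
decreasing priority. Take the shortest initial segment that sends at least $2nK$
messages, or all of them if there is no such segment. The segment sends at most
$3nK$ messages. Each professing processor outside it escapes a reset with
probability at most $e^{-2K}$. So, except with probability
$n(K+1)e^{-2K}=O(1/n)$, none ever escapes. Then each round has at most
$2\cdot3nK+nK$ {\sf profess} messages.
\end{Proof}

A leader that crashes just before level $K$ has already erased the progress of its
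rivals. An oblivious adversary cannot see the leader, but it can guess well enough
to cause this any constant number of times.

\begin{theorem}\label{thm:false}
Fix $h\in(0,1)$, the probabilities $p_j$ and the threshold $\Gamma$. Let \Aest{}
draw destinations either as in Theorem~\ref{thm:orig}, or with replacement and one
message per draw. There is no constant $C$ such that, for every crash schedule in
\M{\ell f}, the algorithm terminates \whp{} within $CK$ rounds and $CnK^2$ messages.
\end{theorem}

\begin{Proof}
Suppose that an integer $C$ has this property. We use only schedules whose crashes
occur at the ends of rounds. Call a round \emph{critical} if its leader has level
$K-1$. Call an execution \emph{normal} if it meets both bounds and, in each critical
round, the leader reaches every other processor of level at least $3K/4$.

Each processor of such a level sends at least $n^{3/4}$ messages, so the message
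bound allows at most $Cn^{1/4}K^2$ of them in a round. The leader misses each with
probability at most $e^{-K/4}\le n^{-1/3}$. A union bound over $CK$ rounds shows
that the execution is normal \whp{}.

Suppose that the leader of a critical round of a normal execution crashes at the
end of that round. All remaining levels are then below $3K/4+1$. Another critical
round must occur before anyone halts, and it comes at least $K/5$ rounds later.

Let $k=5C+1$, and divide $P$ into $b=\lceil2k/(1-h)\rceil$ blocks of nearly equal
size. Model \M{\ell f} allows any $k$ blocks to crash. For $i=0,\dots,k$ we build a
schedule that crashes one block at the end of each of the rounds
$t_1<\dots<t_i\le CK$, so that the following event $\mathcal E_i$ has probability at
least $(2bCK)^{-i}$: the first $i$ critical rounds are $t_1,\dots,t_i$, and the
leader of each crashes at its end.

For $i=0$ take the empty schedule. Given the schedule for $i$, at least half of the
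probability of $\mathcal E_i$ lies on normal executions, since
$(2bCK)^{-i}=n^{-o(1)}$. Each of these executions has an $(i+1)$st critical round.
There are at most $bCK$ possibilities for that round and the block of its leader.
Choose the most likely one, and crash that block at the end of that round. The
execution up to this moment is unaffected, so $\mathcal E_{i+1}$ has the required
probability.

Under the last schedule some normal execution satisfies $\mathcal E_k$. Hence
$t_k\ge1+(k-1)K/5>CK$, a contradiction.
\end{Proof}

\begin{observation}\label{obs}\rm
We compared priorities at the levels used in the round, as in the proof of Lemma~5
of~\cite{DKS}. The pseudocode there, read literally, increments the receiver's level
before the comparison. Processors of equal level then never reset each other, and
the table still fails.

To see this, suppose that crash-free executions meet its first row \whp{}. In the
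first critical round, only $O(K^2)$ processors have level at least $K-2$. Every
other processor that the leader reaches ends the round enlightened and at level~0.
Guess this round, and at its end crash all but $\lceil n^{1/4}\rceil$ randomly
chosen processors. The leader misses each with probability at most $n^{-1/3}$, so
with probability $\Omega(1/K)$ all survivors are enlightened and at level~0. By
averaging, the same holds for some fixed schedule. The survivors then climb to level
$K$ together and send $\Omega(n^{5/4})$ messages, contrary to the second row with
$a=1/4$.
\end{observation}

\section{Conclusion}\label{conclusion}

Inequality~\eqref{eq:moment} bounds the information that gossip fails to deliver,
whatever the oblivious crash schedule. With an estimator that tolerates a few
missing samples, it replaces the separate analyses of the three failure models,
which enter only through the value of $s$ in~\eqref{eq:tau}. With the counting rule
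this proves the approximation guarantee and every upper bound claimed
in~\cite{DKS}. With the priority rule those bounds need a further hypothesis, such
as the survival of the first leader.

\end{document}
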